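\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\NN{\mathbb{N}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\DD{\mathbb{D}}
\newcommand\TT{\mathbb{T}}
\newcommand\FF{\mathbb{F}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The limiting outliers of non-Gaussian Kac polynomials\\ are maximally rigid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can the largest root of a random Kac polynomial be recovered from the roots close to the unit circle? We answer this question in the limit of large degree, for i.i.d.\ coefficients which are non-deterministic, almost surely non-zero and have a finite logarithmic moment. After inversion, the roots outside the circle converge towards the zeros of a random power series in the unit disk. We prove that if the coefficients are not Gaussian, the zeros in an arbitrarily small neighborhood of a single point of the circle determine the series up to a constant factor, hence all its zeros. We also classify the coefficient laws for which the zeros are rigid in the sense of Ghosh and Peres. For complex circular Gaussians and multiples of real Gaussians, with any mean, the zeros outside a disk centered at the origin do not even determine the number of zeros inside. For every other law, the zeros outside any compact set determine the whole configuration.
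\end{abstract}

\section{Introduction}

Let $(a_k)_{k\geq 0}$ be i.i.d.\ complex random variables with law $\mu$, and set
\[ P_n(z)=\sum_{k=0}^n a_kz^k=a_n\prod_{k=1}^n\bigl(z-z_k^{(n)}\bigr), \qquad f(z)=\sum_{k=0}^\infty a_kz^k. \]
We call $\mu$ \emph{admissible} if it is not a Dirac mass, $\PP(a_0=0)=0$ and $\EE\log(1+|a_0|)<\infty$. The series $f$ is then almost surely holomorphic in the unit disk $\DD$. We write $\chi$ for the point process of its zeros, counted with multiplicity, and $x_1$ for their smallest modulus.

Most roots of the Kac polynomial $P_n$ spread uniformly near the unit circle $\TT$, whatever the admissible law \cite{IZ}. Butez \cite{butez} studied the remaining ones, the outliers. He showed that $x_n^{(n)}=\max_k|z_k^{(n)}|$ converges in distribution towards $1/x_1$, and that this limit is not universal and is usually heavy tailed. More generally, the inverses of the roots outside $\TT$ converge towards $\chi$. For standard complex Gaussian coefficients, $\chi$ is the Bergman determinantal process of Peres and Vir\'ag \cite{PV}, which also describes the outliers of several other models \cite{BG,BGNW}.

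The heavy tail found in \cite{butez} is produced by two coefficients: a zero close to $-a_0/a_1$ appears when $a_0$ is small. The zeros close to $\TT$ involve a very large number of coefficients, and one may expect them to carry almost no information on $x_1$. In this note we show that, unless the coefficients are Gaussian, they determine $x_1$ exactly.

A \emph{window} is a set $U=\DD\cap D(\xi,\delta)$ with $\xi\in\TT$ and $0<\delta<1$, and $U^*$ is its image under complex conjugation. A random variable is \emph{determined by the zeros in $V$} if it is almost surely equal to a measurable function of the restriction $\chi|_V$. This function may depend on $\mu$ and $V$. We call $\mu$ \emph{Gaussian} if $(\Re a_0,\Im a_0)$ is a Gaussian vector, with any mean and a possibly singular covariance. We call $\mu$ \emph{exceptional} if it is the law of $c(\gamma+Z)$, where $c\in\CC\setminus\{0\}$ and
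\begin{itemize}
\item either $Z$ is a standard complex Gaussian variable and $\gamma\in\CC$,
\item or $Z$ is a standard real Gaussian variable and $\gamma\in\RR$.
\end{itemize}

\begin{theorem}[Main result]\label{main}
Let $\mu$ be admissible and let $U$ be a window.
\begin{enumerate}
\item If $\mu$ is not Gaussian, the function $f/f(0)$ is determined by the zeros in $U$. In particular, so are $\chi$ and $x_1$.

\item If $\mu$ is Gaussian but not exceptional, $f/f(0)$ is determined by the zeros in $U\cup U^*$.

\item If $\mu$ is exceptional and $0<\rho<1$, neither $x_1$ nor the number of zeros in $D(0,\rho)$ is determined by the zeros in $\DD\setminus D(0,\rho)$.

\item If $\mu$ is not Gaussian, and $\nu$ is an admissible law which is not the law of $ca_0$ for any $c\in\CC$, then the distributions of $\chi|_U$ under $\mu$ and under $\nu$ are mutually singular.
\end{enumerate}
\end{theorem}

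\noindent
Following Ghosh and Peres \cite{GP}, a point process is number rigid if the points outside any relatively compact Borel set determine the number of points inside. It is maximally rigid if they also determine their positions. The first three points give a complete classification for admissible laws: \emph{$\chi$ is maximally rigid if $\mu$ is not exceptional, and it is not number rigid if $\mu$ is exceptional.} No intermediate level of rigidity occurs.

Point (1) applies to random signs, to uniform, exponential and Cauchy coefficients, and to non-Gaussian smooth positive densities arbitrarily close to the Gaussian one. It needs neither symmetry nor any moment beyond the one which makes $f$ converge. Points (2) and (3) separate Gaussian laws that look alike. If $Z$ and $Z'$ are independent standard real Gaussian variables, the zeros are maximally rigid for $a_0=Z+2iZ'$ and for $a_0=Z+i$. They are not number rigid for $a_0=Z+iZ'$ or for $a_0=Z+1$.

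The closest earlier results concern standard complex Gaussian coefficients. Peres and Vir\'ag \cite[Theorem 6]{PV} recover $|f|$ from the set of \emph{all} its zeros. Holroyd and Soo \cite{HS} prove that $\chi$ is insertion and deletion tolerant, so point (3) is not new for this law. The tail $\sigma$-field of this process is trivial \cite{OO,lyons}. Theorem \ref{main} shows that this well understood case is atypical: for every admissible law which is not exceptional, the tail $\sigma$-field coincides with the whole $\sigma$-field of $\chi$, up to null sets.

For general coefficients, Ledoan, Merkli and Starr \cite{LMS} proved a universality theorem at the boundary. If $\EE a_0=\EE a_0^2=0$ and $\EE|a_0|^2=1$, the zeros seen from a point tending to $\TT$, through a M\"obius map, converge towards the Bergman process. Points (1) and (4) are in contrast with this result. Although the zeros in a window look more and more like Gaussian ones, together they encode the entire sequence $(a_k/a_0)_{k\geq 1}$ when $\mu$ is not Gaussian.

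Maximal rigidity is known for stealthy processes \cite{GL} and for the zeros of some Gaussian entire functions \cite{KN}. Lachi\`eze-Rey \cite{LR} shows that some stationary random measures are even determined by their restriction to a cone. These results rest on linear statistics with small variance. We have not found any earlier rigidity result for the zeros of $f$, and our mechanism is different.

Here is the idea. Suppose that two series $f$ and $g$ have the same zeros in a window. We show that $H=g/f$ continues analytically across an arc of $\TT$, on which it has constant modulus. In this band of frequencies, the coefficients of $g$ are therefore obtained from those of $f$ by an all-pass filter. We then prove that such a filter must be trivial if both sequences are i.i.d.\ and one of them is not Gaussian. When the band is the whole circle, this last principle is classical in time series analysis: see Donoho \cite{donoho} and Cheng \cite{cheng}, and Gouri\'eroux and Zako\"ian \cite{GZ} for stable domains of attraction. We need it on a small arc, for a random filter, and with only a logarithmic moment.

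\subsection*{Polynomials of large degree.}
Theorem \ref{main} can be read on the polynomials themselves. Say that the largest root is \emph{predictable from an open set} $V\subset\{|z|>1\}$ if, for every $\varepsilon>0$, there are real continuous functions $\varphi_1,\dots,\varphi_d$ with compact support in $V$ and a continuous function $\Psi:\RR^d\to\RR$ such that
\[ \limsup_{n\to\infty}\PP\left(\Bigl|x_n^{(n)}-\Psi\Bigl(\sum_k\varphi_1(z_k^{(n)}),\dots,\sum_k\varphi_d(z_k^{(n)})\Bigr)\Bigr|>\varepsilon\right)\leq\varepsilon. \]

\begin{corollary}[Predicting the largest root]\label{finite}
Let $\mu$ be admissible.
\begin{enumerate}
\item If $\mu$ is not Gaussian, the largest root is predictable from $\{|z|>1\}\cap D(\xi,\delta)$ for every $\xi\in\TT$ and $\delta>0$.
\item For every $R>1$, the largest root is predictable from $\{1<|z|<R\}$ if and only if $\mu$ is not exceptional.
\end{enumerate}
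\end{corollary}

\section{Proofs of the results}

We view functions on $\TT$ as functions of the angle $\theta$. We write $m$ for the uniform probability measure on $\TT$, $\|\cdot\|$ for the norm of $L^2(m)$, and $\widehat\psi(l)$ for the Fourier coefficients of $\psi$. All coefficient laws are admissible. For $0<r<1$, set
\[ f_r(\theta)=f(re^{i\theta}),\qquad S_r=\|f_r\|=\Bigl(\sum_k|a_k|^2r^{2k}\Bigr)^{1/2},\qquad \ell_r=\log\frac{|f_r|}{S_r}. \]
By the law of large numbers and Abel summation,
\begin{equation}\label{lln}
(1-r^2)S_r^2\xrightarrow[r\to1]{a.s.}\EE|a_0|^2\in(0,\infty].
\end{equation}
Besides textbook theorems, we use the following two results, in which $C\geq1$ is an absolute constant.

\medskip
\noindent\emph{The Tur\'an--Nazarov inequality} \cite{nazarov}. If $Q$ is a trigonometric polynomial with at most $n$ non-zero terms and $E\subset\TT$ has positive measure, then
\begin{equation}\label{turan}
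\max_\TT|Q|\leq\bigl(C/m(E)\bigr)^n\sup_E|Q|.
\end{equation}

\noindent\emph{The Nazarov--Nishry--Sodin inequality} \cite[Corollary 1.2]{NNS}. If $(\varepsilon_k)$ are independent uniform signs, $\sum_k|c_k|^2=1$ and $p\geq1$, then
\begin{equation}\label{nns}
\EE\int\Bigl|\log\Bigl|\sum_k\varepsilon_kc_ke^{ik\theta}\Bigr|\Bigr|^p\,dm\leq(Cp)^{6p}.
\end{equation}

The first two lemmas describe $\log|f|$ near the circle. The first one carries \eqref{nns} over to coefficients which need not be symmetric.

\begin{lemma}\label{logint}
We have $\sup_{0<r<1}\EE\|\ell_r\|^2<\infty$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\mu$. Since $m(\ell_r>t)\leq e^{-2t}$, it is enough to show that $(\PP\otimes m)(\ell_r<-t)\leq Ct^{-3}$ for large $t$. We may assume that
\begin{equation}\label{sym}
a_k=\frac{u_k+v_k}{2}+\varepsilon_k\frac{u_k-v_k}{2},
\end{equation}
where $u_k,v_k$ have law $\mu$, the $\varepsilon_k$ are uniform signs, and all these variables are independent.

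Choose $R$ such that $\PP(|a_0|\leq R/2)\geq1/2$ and the restriction of $\mu$ to $\{|z|\leq R\}$ is not carried by one point. Set $M_k=\max(R,|u_k|,|v_k|)$. There are $\kappa,q>0$ such that
\begin{equation}\label{spread}
\PP\bigl(|u_k-v_k|\geq\kappa M_k\mid M_k\bigr)\geq4q\quad\text{a.s.}
\end{equation}
On $\{M_k=R\}$ this follows from the choice of $R$. For a Borel set $A\subset(R,\infty)$, we have
\[ \PP\bigl(M_k\in A,\ |u_k-v_k|\geq M_k/2\bigr)\geq2\,\PP(|a_0|\in A)\,\PP(|a_0|\leq R/2)\geq\tfrac12\PP(M_k\in A), \]
which gives \eqref{spread} on $\{M_k>R\}$.

Let $w_1\geq w_2\geq\dots$ be the decreasing rearrangement of $(M_kr^k)_k$, and put $n=\lceil\sqrt t\,\rceil$ and $\tau^2=\sum_{j>n}w_j^2$. Define $f^\sharp$ by \eqref{sym}, with the same $u_k,v_k$ and new independent signs $\varepsilon_k^\sharp$. The variables $\eta_k=\one_{\varepsilon_k\neq\varepsilon_k^\sharp}$ are independent of $(u_k,v_k,\varepsilon_k)_k$, and
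\[ f_r-f_r^\sharp=\sum_k\varepsilon_k\eta_k(u_k-v_k)r^ke^{ik\theta}. \]
Call $k$ good if $\eta_k=1$ and $|u_k-v_k|\geq\kappa M_k$. Given $(M_k)_k$, the indices are good independently, each with probability at least $2q$. Divide the indices into $n$ classes according to their rank $j$ modulo $n$. By monotonicity, the sum of the $w_j^2$ over each class is at least $\tau^2/n$. The fraction of this sum carried by good indices lies in $[0,1]$ and has conditional mean at least $2q$, so it is at least $q$ with conditional probability at least $q$. As the classes are conditionally independent,
\[ \PP\bigl(\|f_r-f_r^\sharp\|^2<q\kappa^2\tau^2/n\bigr)\leq(1-q)^n. \]
We apply \eqref{nns} with $p=6$, conditionally on $(u_k,v_k,\eta_k)_k$. For large $t$, Markov's inequality gives
\[ (\PP\otimes m)\bigl(|f_r-f_r^\sharp|<2e^{-t/2}\tau\bigr)\leq(1-q)^n+Ct^{-6}\leq C't^{-6}. \]
Given $(u_k,v_k)_k$ and $\theta$, the variables $f_r(\theta)$ and $f_r^\sharp(\theta)$ are i.i.d. Hence, by the Cauchy--Schwarz inequality,
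\[ (\PP\otimes m)\bigl(|f_r|<e^{-t/2}\tau\bigr)\leq Ct^{-3}. \]
This controls the part of $\{\ell_r<-t\}$ on which $\tau\geq e^{-t/2}S_r$.

Suppose now that $\tau<e^{-t/2}S_r$. Let $Q$ be the sum of the terms of $f_r$ of rank at most $n$. Then $\|f_r-Q\|\leq\tau$, so that $\|Q\|\geq S_r/2$ and $m(|f_r-Q|>e^{-t/4}S_r)\leq e^{-t/2}$. By \eqref{turan},
\[ m(\ell_r<-t)\leq e^{-t/2}+m\bigl(|Q|\leq2e^{-t/4}S_r\bigr)\leq e^{-t/2}+C\bigl(4e^{-t/4}\bigr)^{1/n}\leq C'e^{-\sqrt t/8}. \qedhere \]
\end{proof}

The next lemma says that $\log|f|$ has no preferred direction. No central limit theorem is available under our assumptions, so we use the invariance of the coefficients under permutations.

\begin{lemma}\label{homog}
For every integer $j\neq0$, $\widehat{\ell_r}(j)\to0$ in probability as $r\to1$.
\end{lemma}

\begin{proof}
Truncating $\ell_r$ at the levels $\pm T$ changes it by at most $\ell_r^2/T$. By Lemma \ref{logint}, it is therefore enough to prove that, for every bounded Lipschitz function $\Theta:\CC\to\RR$,
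\begin{equation}\label{goal}
\EE\left|\int\Theta(f_r/S_r)e^{-ij\theta}\,dm\right|\xrightarrow[r\to1]{}0.
\end{equation}
Constants now depend only on $\Theta$. Fix $L\geq2$ and divide $\NN$ into blocks $I_s=\{sL,\dots,sL+L-1\}$. Let $A_s$ be the average of the $a_k$ over $I_s$, let $d_k=a_k-A_s$ for $k\in I_s$, and set
\[ X(\theta)=\sum_sr^{sL}\sum_{k\in I_s}d_ke^{ik\theta},\qquad N^2=\sum_sr^{2sL}\sum_{k\in I_s}|a_k|^2. \]
Then $r^LN\leq S_r\leq N$ and
\[ f_r-X=\sum_s\sum_{k\in I_s}(r^k-r^{sL})a_ke^{ik\theta}+\frac{1-e^{iL\theta}}{1-e^{i\theta}}\sum_sr^{sL}A_se^{isL\theta}. \]
The double sum has norm at most $(1-r^L)N$, and the last sum has norm at most $N/\sqrt L$. Treating separately the arc $\{|1-e^{i\theta}|<L^{-1/4}\}$, we obtain
\begin{equation}\label{blocks}
\int\bigl|\Theta(f_r/S_r)-\Theta(X/N)\bigr|\,dm\leq C(1-r^L)+CL^{-1/4}.
\end{equation}

For a pair of angles $x=(\theta_1,\theta_2)$, let
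\[ p_k(x)=(e^{ik\theta_1},e^{ik\theta_2})\in\TT^2\subset\CC^2,\qquad \Gamma(x)=\EE\bigl[\Theta(X(\theta_1)/N)\,\Theta(X(\theta_2)/N)\bigr]. \]
Let $W_L(x)$ be the quadratic Wasserstein distance between the empirical measure of $(p_k(x))_{k\in I_s}$ and $m^{\otimes2}$. It does not depend on $s$, because translations of $\TT^2$ are isometries which preserve $m^{\otimes2}$. It is bounded, and by Weyl's equidistribution theorem it tends to $0$ for almost every $x$ as $L\to\infty$.

Fix two pairs $x,x'$. An optimal transport between two empirical measures of $L$ points can be realized by a permutation. So there is a deterministic permutation $\pi$ of $\NN$, preserving each block, such that the vectors $\Delta_k=p_k(x)-p_{\pi(k)}(x')$ satisfy
\[ \frac1L\sum_{k\in I_s}|\Delta_k|^2\leq\bigl(W_L(x)+W_L(x')\bigr)^2\quad\text{for all }s. \]
Permuting the coefficients within the blocks changes neither their joint law, nor the $A_s$, nor $N$. Thus $\Gamma(x')$ can be computed with $p_{\pi(k)}(x')$ in place of $p_k(x')$, and
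\[ |\Gamma(x)-\Gamma(x')|\leq C\,\EE\Bigl|\frac1N\sum_sr^{sL}\sum_{k\in I_s}d_k\Delta_k\Bigr|. \]
For the same reason we may replace $d_k$ by $d_{\sigma(k)}$ on the right, where $\sigma$ is independent of the coefficients and shuffles the blocks uniformly and independently. Condition on the coefficients. Since $\sum_{k\in I_s}d_k=0$, the contributions of the blocks are independent and centered, and
\[ \EE_\sigma\Bigl|\sum_{k\in I_s}d_{\sigma(k)}\Delta_k\Bigr|^2\leq\frac1{L-1}\sum_{k\in I_s}|d_k|^2\sum_{k\in I_s}|\Delta_k|^2\leq2\bigl(W_L(x)+W_L(x')\bigr)^2\sum_{k\in I_s}|a_k|^2. \]
Summing over the blocks gives $|\Gamma(x)-\Gamma(x')|\leq C(W_L(x)+W_L(x'))$. As $j\neq0$,
\begin{align*}
\EE\Bigl|\int\Theta(X/N)e^{-ij\theta}dm\Bigr|^2&=\iint\bigl(\Gamma(x)-\Gamma(x')\bigr)e^{-ij(\theta_1-\theta_2)}\,dm^{\otimes2}(x)\,dm^{\otimes2}(x')\\
&\leq C\int W_L\,dm^{\otimes2}.
\end{align*}
Together with \eqref{blocks}, this yields \eqref{goal} when we let $r\to1$ and then $L\to\infty$.
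\end{proof}

From now on, $g=\sum_kb_kz^k$ is a second series with i.i.d.\ coefficients of admissible law $\nu$, defined on the same probability space as $f$. \emph{The joint law of $f$ and $g$ is arbitrary.} The quotient
\[ H=g/f \]
is meromorphic in $\DD$, and $H(0)\in\CC\setminus\{0\}$.

\begin{lemma}\label{reflect}
Almost surely, the following holds. If the zeros and poles of $H$ accumulate at no point of an open arc $J\subset\TT$, then $H$ extends holomorphically across $J$ and $|H|$ is a positive constant on $J$. In particular, if $H$ has no zero and no pole in $\DD$, then $H$ is constant.
\end{lemma}

\begin{proof}
Let $u=\log|H|$, and let $v_r$ be the function $\theta\mapsto u(re^{i\theta})$ minus its mean. By Lemma \ref{logint}, applied to $f$ and to $g$, we have $\sup_r\EE\|v_r\|^2<\infty$. By Lemma \ref{homog}, there is a deterministic sequence of radii tending to $1$ along which, almost surely, all the Fourier coefficients of $v_r$ tend to $0$. By Fatou's lemma, $\|v_r\|$ is almost surely bounded along a random subsequence. Hence, almost surely,
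\begin{equation}\label{weak}
\int_0^1\|v_r\|^2\,dr<\infty,\qquad\text{and $v_r\to0$ weakly in $L^2(m)$ along some sequence $r\to1$.}
\end{equation}
The rest of the argument is deterministic.

We use the coordinates $z=e^{i(\theta+iy)}$ and write $v(\theta,y)=v_{e^{-y}}(\theta)$. Near a given point of $J$, the function $u$ is harmonic in a rectangle $(\alpha,\beta)\times(0,y_0)$. Extend $v$ as an odd function of $y$. By \eqref{weak}, it is square integrable on $\mathcal R=(\alpha,\beta)\times(-y_0,y_0)$.

Let $\phi$ be a smooth probability density supported in $(-\varepsilon,\varepsilon)$, and let $*$ denote convolution in $\theta$. For $y>0$, the difference $u-v$ does not depend on $\theta$, so $Y=v*\phi'$ equals $u*\phi'$. Thus $Y$ is harmonic in $(\alpha+\varepsilon,\beta-\varepsilon)\times(0,y_0)$, where
\[ |\partial_y^2Y|=|\partial_\theta^2Y|=|v*\phi'''|\leq C_\phi\|v_{e^{-y}}\|. \]
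The right-hand side is integrable in $y$. Therefore $Y(\theta,y)$ converges as $y\downarrow0$, locally uniformly in $\theta$. By \eqref{weak} the limit is $0$. The Schwarz reflection principle shows that $Y=(\partial_\theta v)*\phi$ is harmonic across $y=0$.

Letting $\varepsilon\to0$, we see that the distribution $\partial_\theta v$ is harmonic in $\mathcal R$. By Weyl's lemma it is a harmonic function, and it vanishes on $y=0$ because it is odd. For $y>0$ it is the real part of the derivative of $\log H$ with respect to $\theta+iy$. Hence this derivative, and then $\log H$ itself, extend holomorphically to $\mathcal R$, and $\Re\log H$ is constant on $y=0$. This proves the first claim. The second follows from the maximum principle applied to $H$ and $1/H$.
\end{proof}

If $H$ extends holomorphically across an open set $J\subset\TT$ and $\psi\in C_c^\infty(J)$, then $H(re^{i\theta})\to H(e^{i\theta})$ uniformly on the support of $\psi$. Writing $\psi H$ for the product on $\TT$, we get
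\begin{equation}\label{filter}
\|\psi g_r-\psi Hf_r\|=o(\|f_r\|)\qquad\text{as }r\to1.
\end{equation}
We use this relation in two ways. When the variance is infinite, the norm of $f_r$ is carried by isolated large coefficients, and $H$ has to map isolated peaks to isolated peaks.

\begin{lemma}\label{infinite}
Assume that $\EE|a_0|^2=\infty$. Almost surely, if $H$ extends holomorphically across an open arc $J$ on which $|H|$ is a constant $\lambda>0$, then $H$ is constant.
\end{lemma}

\begin{proof}
Let $F=f_r/\|f_r\|$ and $G=g_r/\|g_r\|$, with Fourier coefficients $(F_k)_{k\in\ZZ}$ and $(G_k)_{k\in\ZZ}$. We first show that, for every $l\neq0$,
\begin{equation}\label{sparse}
\sum_k|F_kF_{k+l}|\xrightarrow[r\to1]{}0\quad\text{in probability.}
\end{equation}
We may take $l\geq1$. For $R>0$, the Cauchy--Schwarz inequality bounds this sum by
\[ \Bigl(\sum_{k\geq0}|F_k|^2\one_{|a_{k+l}|>R}\Bigr)^{1/2}+\frac{R}{S_r\sqrt{1-r^2}}. \]
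The second term tends to $0$ by \eqref{lln}. For the first one, split $\NN$ into two classes according to the parity of $\lfloor k/l\rfloor$. If $k$ belongs to the class $I$, then $|F_k|^2\leq|a_k|^2r^{2k}/\sum_{j\in I}|a_j|^2r^{2j}$, and this ratio is independent of $a_{k+l}$ because $k+l\notin I$. The sum in parentheses thus has expectation at most $2\PP(|a_0|>R)$. Letting $R\to\infty$ proves \eqref{sparse}.

We now let $r\to1$ along a deterministic sequence for which \eqref{sparse} holds almost surely for all $l\neq0$, and also holds for $G$ if $\EE|b_0|^2=\infty$. Fix an outcome for which these limits hold, as well as \eqref{lln} for both series, and suppose that $H$ extends as in the statement. Take $\psi\in C_c^\infty(J)$ with $\|\psi\|=1$.

The Fourier coefficients of $|F|^2$ of non-zero index are bounded by $1$ and tend to $0$, so $\|\psi F\|\to1$. By \eqref{filter}, $\|\psi g_r\|/\|f_r\|\to\lambda$. In view of \eqref{lln}, this forces $\EE|b_0|^2=\infty$. Then $\|\psi G\|\to1$ as well, so $\|g_r\|/\|f_r\|\to\lambda$, and \eqref{filter} becomes $\|\psi G-\lambda^{-1}\psi HF\|\to0$. Let $(c_l)$ be the Fourier coefficients of the smooth function $|\psi|^2H/\lambda$. Taking the scalar product with $\psi G$, we get
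\begin{equation}\label{match}
\sum_lc_l\sum_kF_k\overline{G_{k+l}}\longrightarrow1.
\end{equation}

Fix $L\geq1$. Replace $F_k$ by $0$ unless $|F_k|>|F_j|$ for all $j$ with $0<|j-k|\leq2L$. The squared $\ell^2$ norm of what is removed is at most $\sum_{0<|l|\leq2L}\sum_k|F_kF_{k+l}|=o(1)$. Do the same for $G$. In each of the two new sequences, the non-zero entries are more than $2L$ apart. So each of them lies within distance $L$ of at most one non-zero entry of the other sequence. The Cauchy--Schwarz inequality then gives, for the original sequences,
\[ \sum_{|l|\leq L}\sum_k|F_kG_{k+l}|\leq1+o(1). \]
By \eqref{match}, $1\leq\max_l|c_l|+\sum_{|l|>L}|c_l|$. Letting $L\to\infty$, we find $l$ such that
\[ \Bigl|\int|\psi|^2\lambda^{-1}He^{-il\theta}\,dm\Bigr|\geq1=\int|\psi|^2\,dm. \]
This is the equality case of the triangle inequality, so $He^{-il\theta}$ is constant where $\psi\neq0$. By analytic continuation $H(z)=cz^l$, and $l=0$ because $H(0)\in\CC\setminus\{0\}$.
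\end{proof}

When the variance is finite, we use \eqref{filter} to compare the statistics of the filtered coefficients. On an auxiliary probability space, let $(\alpha_l)_{l\in\ZZ}$ be i.i.d.\ with law $\mu$. For $\psi\in C^\infty(\TT)$, we define
\[ \mathcal L_\mu(\psi)=\text{the law of }\sum_{l\in\ZZ}\widehat\psi(l)\alpha_l. \]

\begin{lemma}\label{transfer}
Assume that $\mu$ and $\nu$ have finite variance. Almost surely, if $H$ extends holomorphically across an open set $J\subset\TT$, then $\mathcal L_\nu(\psi)=\mathcal L_\mu(\psi H)$ for all $\psi\in C_c^\infty(J)$.
\end{lemma}

\begin{proof}
Let $\Lambda_\mu(\psi)$ be the integral of $e^{i\Re z}$ against $\mathcal L_\mu(\psi)$. For $F\in L^2(m)$, set
\[ T_r(F)=(1-r^2)\sum_{k\geq0}r^{2k}\exp\bigl(i\Re(r^{-k}\widehat F(k))\bigr). \]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
|T_r(F)-T_r(G)|\leq\sqrt{1-r^2}\,\|F-G\|.
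\end{equation}
We claim that, almost surely,
\begin{equation}\label{ergodic}
T_r(\psi f_r)\xrightarrow[r\to1]{}\Lambda_\mu(\psi)\quad\text{for all }\psi\in C^\infty(\TT)\text{ simultaneously.}
\end{equation}
First let $\psi$ be a fixed trigonometric polynomial, and put $\psi^{(r)}=\sum_l\widehat\psi(l)r^le^{il\theta}$. For large $k$, the $k$-th Fourier coefficient of $\psi^{(r)}f_r$ is $r^k\sum_l\widehat\psi(l)a_{k-l}$. The ergodic theorem and Abel summation give $T_r(\psi^{(r)}f_r)\to\Lambda_\mu(\psi)$ almost surely. As $\psi^{(r)}\to\psi$ uniformly, \eqref{lln} and \eqref{lip} allow us to replace $\psi^{(r)}$ by $\psi$. This holds simultaneously for the countably many trigonometric polynomials with coefficients in $\mathbb Q+i\mathbb Q$. They approximate any smooth function in the norm $\sum_l|\widehat\psi(l)|$, which dominates the uniform norm and for which $\Lambda_\mu$ is continuous. Using \eqref{lln} and \eqref{lip} again, we obtain \eqref{ergodic}.

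Since the null set in \eqref{ergodic} does not depend on $\psi$, we may apply \eqref{ergodic} to $f$ and the random function $\psi H$, and also to $g$ and $\psi$. By \eqref{filter}, \eqref{lip} and \eqref{lln} the two limits are equal, that is, $\Lambda_\nu(\psi)=\Lambda_\mu(\psi H)$. Replacing $\psi$ by $t\psi$, with $t\in\CC$, identifies the characteristic functions.
\end{proof}

The next lemma is where Gaussian laws have to be excluded. It combines two known ideas: filtering brings an i.i.d.\ sequence closer to a Gaussian one \cite{donoho}, and the powers of a unimodular function with a smooth non-linear phase have spread out Fourier coefficients, as in the study of changes of variable in the Wiener algebra \cite{kahane}.

\begin{lemma}\label{symmetry}
Assume that $\mu$ has finite variance and is not Gaussian. Let $K$ be a deterministic meromorphic function in $\DD$, with $K(0)\in\CC\setminus\{0\}$, which extends holomorphically across an open arc $J$. If $\mathcal L_\mu(\psi K)=\mathcal L_\mu(\psi)$ for all $\psi\in C_c^\infty(J)$, then $K$ is constant.
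\end{lemma}

\begin{proof}
Comparing variances gives $\|\psi K\|=\|\psi\|$ for all $\psi\in C_c^\infty(J)$. Hence $K(e^{i\theta})=e^{ih(\theta)}$ on $J$, with $h$ real and smooth. Suppose that $h''$ is not identically zero. Choose $\psi\neq0$ supported in a closed subarc on which $h''$ does not vanish. By van der Corput's second derivative estimate,
\[ \sup_{l\in\ZZ}\bigl|\widehat{\psi K^n}(l)\bigr|=\sup_{l\in\ZZ}\Bigl|\int\psi\,e^{i(nh(\theta)-l\theta)}\,dm\Bigr|=O(n^{-1/2}), \]
while $\sum_l|\widehat{\psi K^n}(l)|^2=\|\psi\|^2$. Therefore the sums $\sum_l\widehat{\psi K^n}(l)(\alpha_l-\EE\alpha_l)$ satisfy Lindeberg's condition in $\RR^2$ as $n\to\infty$. Iterating the hypothesis shows that their law does not depend on $n\geq0$. So $\mathcal L_\mu(\psi)$ is Gaussian. Cram\'er's decomposition theorem, applied to all real projections, shows that each of the independent summands $\widehat\psi(l)\alpha_l$ is Gaussian. Then $\mu$ is Gaussian, a contradiction.

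Thus $zK'(z)/K(z)=h'$ is constant on $J$, hence in $\DD$ by analytic continuation. Its value at the origin is $0$, so $K$ is constant.
\end{proof}

We can now prove the uniqueness statement behind points (1) and (4).

\begin{lemma}\label{unique}
Assume that $\mu$ is not Gaussian, and let $U$ be a window. Almost surely, if $f$ and $g$ have the same zeros in $U$, with multiplicity, then $g/f$ is constant.
\end{lemma}

\begin{proof}
Write $U=\DD\cap D(\xi,\delta)$ and $J=\TT\cap D(\xi,\delta)$. Let $\Omega_0$ be the event that the zeros in $U$ coincide, with the null sets of the previous lemmas removed. We may assume that $\PP(\Omega_0)>0$. On $\Omega_0$, Lemma \ref{reflect} shows that $H$ extends across $J$ with constant positive modulus. If $\mu$ or $\nu$ has infinite variance, we conclude by Lemma \ref{infinite}, after exchanging $f$ and $g$ if necessary.

Assume that both variances are finite. Let $H_1,H_2$ be the values of $H$ at two outcomes in $\Omega_0$. For $\psi\in C_c^\infty(J)$, Lemma \ref{transfer} gives
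\[ \mathcal L_\mu(\psi H_1/H_2)=\mathcal L_\nu(\psi/H_2)=\mathcal L_\mu(\psi). \]
By Lemma \ref{symmetry}, $H_1/H_2$ is constant. So the zeros and poles of $H$ in $\DD$ are the same for all outcomes in $\Omega_0$. If there were any, $g$ or $f$ would vanish at a deterministic point $w\in\DD$ with positive probability.

This is impossible. For $w=0$ it is excluded by admissibility. For $w\neq0$, use the representation \eqref{sym}. Almost surely, the numbers $|(u_k-v_k)w^k|$ tend to $0$ and infinitely many of them are non-zero. Given $(u_k,v_k)_k$, extract an infinite subsequence of non-zero terms, each at most one third of the previous one. Once the other signs are fixed, different choices of signs along this subsequence give different values of $f(w)$. Hence $f(w)$ has no atom, and the same holds for $g(w)$.

Thus, on $\Omega_0$, the function $H$ has no zero and no pole in $\DD$. It is constant by Lemma \ref{reflect}.
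\end{proof}

\begin{proof}[Proof of Theorem \ref{main}] \textbf{Proof of 1.}
The holomorphic functions on $\DD$ and the Radon measures on $U$ form Polish spaces, so $f$ has a regular conditional law given $\chi|_U$. Sample $\chi|_U$, and then sample $f$ and $g$ independently from this conditional law. Both series have i.i.d.\ coefficients of law $\mu$, and they have the same zeros in $U$. By Lemma \ref{unique}, $f/f(0)=g/g(0)$ almost surely. The conditional law of $f/f(0)$ given $\chi|_U$ is therefore almost surely a Dirac mass, which is the claim.

\paragraph{Proof of 2.}
As above, it is enough to take $\nu=\mu$, to assume that $f$ and $g$ have the same zeros in $U\cup U^*$, and to show that $H$ is almost surely constant.

Since $\mu$ is not exceptional, $\beta=\EE(a_0-\EE a_0)^2$ is not zero. After multiplying the coefficients by a constant, we may assume that $\beta>0$. Then $\Re a_0$ and $\Im a_0$ are independent, and $\Re a_0$ has positive variance. Moreover $\Im a_0$ is not almost surely zero, since otherwise $\mu$ would be exceptional. Let
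\[ f_{\mathrm{re}}(z)=\sum_k(\Re a_k)z^k,\qquad f_{\mathrm{im}}(z)=\sum_k(\Im a_k)z^k. \]
Almost surely $f_{\mathrm{im}}$ has at most countably many zeros, and the independent series $f_{\mathrm{re}}$ vanishes at none of them. Now $f(w)=f(\bar w)=0$ implies $f_{\mathrm{re}}(w)=f_{\mathrm{im}}(w)=0$. Hence, almost surely,
\begin{equation}\label{noconj}
\text{there is no $w\in\DD$ such that $f(w)=f(\bar w)=0$,}
\end{equation}
and the same holds for $g$.

Let $J=\TT\cap(D(\xi,\delta)\cup D(\bar\xi,\delta))$. By Lemmas \ref{reflect} and \ref{transfer}, $H$ extends across $J$ and $\mathcal L_\mu(\psi H)=\mathcal L_\mu(\psi)$ for all $\psi\in C_c^\infty(J)$. Comparing variances gives $|H|=1$ on $J$. Next, a variable $X$ of law $\mathcal L_\mu(\psi)$ satisfies
\[ \EE(X-\EE X)^2=\beta\sum_l\widehat\psi(l)^2=\beta\int\psi(\theta)\psi(-\theta)\,dm. \]
It follows that $\int\bigl(H(e^{i\theta})H(e^{-i\theta})-1\bigr)\psi(\theta)\psi(-\theta)\,dm=0$ for all $\psi\in C_c^\infty(J)$. As $J$ is symmetric, polarization gives $H(z)H(\bar z)=1$ on $J$. Therefore $H(z)=\overline{H(\bar z)}$ on $J$, and in $\DD$ by analytic continuation.

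The set of zeros of $H$ and the set of its poles are thus invariant under conjugation. Poles of $H$ are zeros of $f$, and zeros of $H$ are zeros of $g$, so both sets are empty by \eqref{noconj}. By Lemma \ref{reflect}, $H$ is constant.

\paragraph{Proof of 3.}
We use the fact, familiar in the centered complex case \cite{PV}, that conditioning on a zero amounts to multiplying by a Blaschke factor. We may assume that $a_0=\gamma+Z$. Let $\FF$ be $\CC$ or $\RR$ according to the type of $Z$, and let $p$ be the density of $a_0$ on $\FF$. For $w\in\DD\cap\FF$, set
\[ B_w(z)=\frac{1-\bar w}{1-w}\cdot\frac{z-w}{1-\bar wz},\qquad k_w(z)=\frac{1-|w|^2}{1-\bar wz}. \]
The Gaussian series $f-f(w)k_w$ is independent of $f(w)$. It has the same law as $B_wf$, because the means and the covariances agree:
\[ \frac{\gamma}{1-z}-\frac{\gamma k_w(z)}{1-w}=\frac{\gamma B_w(z)}{1-z},\qquad
\frac1{1-z\bar\zeta}-\frac{1-|w|^2}{(1-\bar wz)(1-w\bar\zeta)}=\frac{B_w(z)\overline{B_w(\zeta)}}{1-z\bar\zeta}. \]
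These identities suffice, since the two centered series are circular when $\FF=\CC$ and have real coefficients when $\FF=\RR$.

Let $\tilde f=f-a_0$, and let $p_w>0$ be the density of $f(w)$ on $\FF$. For a bounded continuous functional $\Psi$, we compute in two ways the density at $s\in\FF$ of the measure $A\mapsto\EE[\Psi(f)\one_{f(w)\in A}]$:
\[ p_w(s)\,\EE\,\Psi(B_wf+sk_w)=\EE\bigl[p(s-\tilde f(w))\,\Psi(s+\tilde f-\tilde f(w))\bigr]. \]
Both sides are continuous in $s$, so the identity holds at $s=0$. Hence the law of $B_wf$ is absolutely continuous with respect to the law of $\tilde f-\tilde f(w)$.

Let $\mathcal N$ be a Borel set of holomorphic functions with $\PP(f\in\mathcal N)=0$. As $p>0$, the set $\{s\in\FF:s+\tilde f\in\mathcal N\}$ is almost surely Lebesgue negligible. So is its preimage in $\DD\cap\FF$ under the non-constant analytic map $w\mapsto-\tilde f(w)$. By Fubini's theorem and the absolute continuity above,
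\begin{equation}\label{insert}
\PP(B_wf\in\mathcal N)=0\quad\text{for almost every }w\in\DD\cap\FF.
\end{equation}

Suppose that, outside such a set $\mathcal N$, either $x_1$ or the number of zeros in $D(0,\rho)$ is a function of the zeros in $\DD\setminus D(0,\rho)$. Since $x_1>0$, we can choose $w$ satisfying \eqref{insert} with $|w|<\rho$ and $\PP(x_1>|w|)>0$. With positive probability, $f$ and $B_wf$ both lie outside $\mathcal N$ and $x_1>|w|$. These two functions have the same zeros in $\DD\setminus D(0,\rho)$. But $B_wf$ has one more zero in $D(0,\rho)$, and its smallest zero has modulus $|w|<x_1$. This is a contradiction.

\paragraph{Proof of 4.}
If the two distributions are not mutually singular, they have a coupling in which the two configurations are equal with positive probability. Sample $f$ and $g$ from their conditional laws given these configurations. By Lemma \ref{unique}, with positive probability there is $c\in\CC$ such that $b_k=ca_k$ for all $k$. The empirical measures of $(a_k)$ and $(b_k)$ converge weakly towards $\mu$ and $\nu$, almost surely. So $\nu$ is the image of $\mu$ under multiplication by a constant, contrary to the hypothesis.
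\end{proof}

\begin{proof}[Proof of Corollary \ref{finite}]
If $f$ has no zero in $\DD$, then $\int\ell_r\,dm=\log|a_0|-\log S_r\to-\infty$. By Lemma \ref{logint} and Fatou's lemma, this has probability zero. We now argue as in \cite{butez}. The polynomials $z^nP_n(1/z)$ and $P_n(z)$ have the same law, and $P_n\to f$ locally uniformly in $\DD$, almost surely. By Hurwitz's theorem, for continuous $\varphi_1,\dots,\varphi_d$ with compact support in $V$,
\[ \Bigl(x_n^{(n)},\ \Bigl(\sum_k\varphi_j(z_k^{(n)})\Bigr)_{j\leq d}\Bigr)\xrightarrow[n\to\infty]{law}\Bigl(\frac1{x_1},\ \Bigl(\sum_{\zeta\in\chi}\varphi_j(1/\zeta)\Bigr)_{j\leq d}\Bigr). \]
By the portmanteau theorem, the largest root is predictable from $V$ if and only if $1/x_1$ is a limit in probability of continuous functions of finitely many of the linear statistics on the right. Countably many such statistics generate the $\sigma$-field of the zeros in $V^{-1}=\{1/z:z\in V\}$. By martingale convergence and Lusin's theorem, predictability is therefore equivalent to $x_1$ being determined by the zeros in $V^{-1}$.

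In the first case, $V^{-1}$ contains a window, and we apply point (1) of Theorem \ref{main}. In the second case, $V^{-1}=\{1/R<|z|<1\}$, and we apply points (1), (2) and (3).
\end{proof}

\section{Comments.}

The hypothesis $\PP(a_0=0)=0$ cannot simply be removed. If $\mu$ has an atom at $0$, the law of $zf(z)$ is absolutely continuous with respect to the law of $f$. The order of vanishing at the origin is then not determined by the other zeros.

\noindent
For a Gaussian law which is not exceptional, a single window around $1$ or $-1$ is enough, since such a window is equal to its conjugate. We do not know whether a single small window around a non-real point is enough. Our proof breaks down there, because on an arc disjoint from its conjugate the laws $\mathcal L_\mu(\psi)$ are circular Gaussian laws. This question does not affect the classification of rigid laws.

\noindent
Theorem \ref{main} is proved by a uniqueness argument, and gives neither a formula for the reconstruction nor a rate in Corollary \ref{finite}. It would be interesting to know how accurately $x_1$ can be predicted from the zeros in $U\cap D(0,r)$ as $r\to1$, and how this accuracy deteriorates when $\mu$ approaches an exceptional law.

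\begin{thebibliography}{BGNW21}

\bibitem[But17]{butez}
Rapha\"el Butez.
\newblock The largest root of random Kac polynomials is heavy tailed.
\newblock arXiv:1704.02761, 2017.

\bibitem[BG22]{BG}
Rapha\"el Butez and David Garc\'ia-Zelada.
\newblock Extremal particles of two-dimensional Coulomb gases and random polynomials on a positive background.
\newblock {\em The Annals of Applied Probability}, 32(1), 2022.

\bibitem[BGNW21]{BGNW}
Rapha\"el Butez, David Garc\'ia-Zelada, Alon Nishry, and Aron Wennman.
\newblock Universality for outliers in weakly confined Coulomb-type systems.
\newblock arXiv:2104.03959, 2021.

\bibitem[Che92]{cheng}
Qiansheng Cheng.
\newblock On the unique representation of non-Gaussian linear processes.
\newblock {\em The Annals of Statistics}, 20(2):1143--1145, 1992.

\bibitem[Don81]{donoho}
David Donoho.
\newblock On minimum entropy deconvolution.
\newblock In {\em Applied Time Series Analysis II}, pages 565--608. Academic Press, 1981.

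\bibitem[GL18]{GL}
Subhroshekhar Ghosh and Joel Lebowitz.
\newblock Generalized stealthy hyperuniform processes: maximal rigidity and the bounded holes conjecture.
\newblock {\em Communications in Mathematical Physics}, 363:97--110, 2018.

\bibitem[GP17]{GP}
Subhroshekhar Ghosh and Yuval Peres.
\newblock Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues.
\newblock {\em Duke Mathematical Journal}, 166(10):1789--1858, 2017.

\bibitem[GZ15]{GZ}
Christian Gouri\'eroux and Jean-Michel Zako\"ian.
\newblock On uniqueness of moving average representations of heavy-tailed stationary processes.
\newblock {\em Journal of Time Series Analysis}, 36(6):876--887, 2015.

\bibitem[HS13]{HS}
Alexander Holroyd and Terry Soo.
\newblock Insertion and deletion tolerance of point processes.
\newblock {\em Electronic Journal of Probability}, 18, 2013.

\bibitem[IZ13]{IZ}
Ildar Ibragimov and Dmitry Zaporozhets.
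\newblock On distribution of zeros of random polynomials in complex plane.
\newblock In {\em Prokhorov and Contemporary Probability Theory}, pages 303--323. Springer, 2013.

\bibitem[Kah70]{kahane}
Jean-Pierre Kahane.
\newblock {\em S\'eries de Fourier absolument convergentes}.
\newblock Springer, 1970.

\bibitem[KN19]{KN}
Avner Kiro and Alon Nishry.
\newblock Rigidity for zero sets of Gaussian entire functions.
\newblock {\em Electronic Communications in Probability}, 24, 2019.

\bibitem[LR25]{LR}
Rapha\"el Lachi\`eze-Rey.
\newblock Maximal rigidity of random measure and uniqueness pairs: stealthy processes, quasicrystals and periodicity.
\newblock arXiv:2512.10686, 2025.

\bibitem[LMS12]{LMS}
Andrew Ledoan, Marco Merkli, and Shannon Starr.
\newblock A universality property of Gaussian analytic functions.
\newblock {\em Journal of Theoretical Probability}, 25:496--504, 2012.

\bibitem[Lyo18]{lyons}
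Russell Lyons.
\newblock A note on tail triviality for determinantal point processes.
\newblock {\em Electronic Communications in Probability}, 23, 2018.

\bibitem[Naz93]{nazarov}
Fedor Nazarov.
\newblock Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type.
\newblock {\em Algebra i Analiz}, 5(4):3--66, 1993.

\bibitem[NNS13]{NNS}
Fedor Nazarov, Alon Nishry, and Mikhail Sodin.
\newblock Log-integrability of Rademacher Fourier series, with applications to random analytic functions.
\newblock {\em Algebra i Analiz}, 25(3), 2013. arXiv:1301.0529.

\bibitem[OO18]{OO}
Hirofumi Osada and Shota Osada.
\newblock Discrete approximations of determinantal point processes on continuous spaces: tree representations and tail triviality.
\newblock {\em Journal of Statistical Physics}, 170:421--435, 2018.

\bibitem[PV05]{PV}
Yuval Peres and B\'alint Vir\'ag.
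\newblock Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process.
\newblock {\em Acta Mathematica}, 194(1):1--35, 2005.

\end{thebibliography}
\end{document}
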